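# Efficiency of residual sign patterns in multiresponse regression trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate GUIDE chooses split variables by cross-tabulating each predictor with the $2^d$ sign patterns of $d$ residuals. We ask how much more the patterns reveal about a shift in the mean than the $d$ signs counted separately. For normal errors, with efficiency averaged over the directions of the shift, the answer is a cube-root law. If the separate signs have efficiency $e$, the patterns have efficiency at most $(\pi e/2)^{1/3}$, and the exponent cannot be improved. The largest possible gain is a factor of order $d^{2/3}$, up to a logarithm. We also show that both efficiencies fall short of $2/\pi$ by an amount comparable, uniformly in $d$, to the squared Wasserstein distance per response between the error distribution and independence. For linear mixed effect models, the total information in the patterns is determined to within the number of random effects.

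## 1. Introduction

A regression tree algorithm must decide, at each node, which predictor to split on. CART [Breiman et al. (1984)] searches all the splits of all the predictors, which favors predictors that offer many splits. GUIDE [Loh (2002)] instead ranks the predictors by chi-squared tests against the signs of the residuals. With one normal response, the price of using signs is classical: they retain a fraction $2/\pi$ of the information about a small shift in the mean.

Loh and Zheng (2013) extend GUIDE to $d$ responses by giving the contingency table one column for each of the $2^d$ sign patterns. No covariance matrix is estimated, the patterns being expected to account for the correlations. This raises two questions. What is gained by tabulating whole patterns instead of $d$ separate signs? And what becomes of the fraction $2/\pi$ when the responses are correlated?

Tests based on the separate signs go back to Bennett (1962) and Bickel (1965). Their efficiency depends on the direction of the shift and can be poor under strong correlation. For trees, Schlosser, Hothorn and Zeileis (2019) study the cost of dichotomizing residuals by simulation. None of this work bounds the information in the full table.

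The same quantities occur in one-bit data compression, where separate signs correspond to linear decoders and patterns to arbitrary decoders. In our terms, Shevchenko et al. (2023) prove that the separate signs have average efficiency at most $2/\pi$, with equality only under independence. They and Kögler et al. (2024) also discuss nonlinear decoders for large rotationally invariant designs. Barnes, Han and Özgür (2020) bound the Fisher information of arbitrary quantizers in terms of the number of bits, but such bounds do not reflect the correlations. Ding et al. (2024) show that the best decoder is linear exactly when each row of the inverse covariance matrix has at most two nonzero entries. This tells us when the patterns help, but not by how much.

The difficulty is that the information in the table is a sum of $2^d$ ratios of orthant integrals, which have no general closed form for $d>3$. We avoid them by bounding the effect of refining a convex partition in one direction.

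This article answers both questions for normal errors. Section 2 defines the efficiencies and computes them for an example. Section 3 states the cube-root law, and Section 4 gives the cost of correlation. Section 5 treats longitudinal data with random effects. Section 6 constructs a model with multiple series that attains the cube-root law. Section 7 proves the bounds, and Section 8 closes with some remarks.

## 2. Efficiency of split selection

Consider a node with $N$ subjects, divided into $M$ rows by the values of a predictor. Let $h$ be a vector-valued function of the residual $Y-\bar Y$. Write $\bar h_s$ for its mean over the $N_s$ subjects in row $s$, and $\bar h$ and $\hat V$ for its overall mean and covariance matrix (with divisor $N$). Define
$$
X^2(h)=\sum_s N_s(\bar h_s-\bar h)'\hat V^{-1}(\bar h_s-\bar h).
$$
If $h$ lists the indicators of all but one of the sign patterns, this is the Pearson statistic used by GUIDE. If $h$ is the vector of signs, it is the *marginal* sign statistic. If $h$ is the residual itself, it is a multivariate analysis of variance (MANOVA) statistic. Assume the following conditions:

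- (A1) $d$ and $M$ are fixed and $N_s/N\to f_s>0$.
- (A2) A subject in row $s$ has response $Y=\mu+N^{-1/2}\theta_s\delta+\varepsilon$, where the constants $\theta_s$ are not all equal.
- (A3) The errors are independent $N(0,R)$ vectors, with $R$ a nonsingular correlation matrix.

Condition (A2) makes the predictor just detectable. The unit variances in (A3) are no restriction, because all three statistics are invariant to rescaling the responses.

Put $G=R^{-1/2}\varepsilon$, $v=R^{-1/2}\delta$ and $\bar\theta=\sum f_s\theta_s$. Suppose first that $\delta=0$. Translated orthants form a Donsker class. Hence using residuals in place of errors changes each $\bar h_s$ by a term common to all rows, plus $o_P(N^{-1/2})$. The common term cancels from $\bar h_s-\bar h$.

The log-likelihood ratio for (A2) is the sum over subjects of $N^{-1/2}\theta_sv'G$, less a convergent constant. By Le Cam's third lemma, the normal limit of $N^{1/2}(\bar h_s-\bar h)$ is therefore shifted by $(\theta_s-\bar\theta)\operatorname{cov}\{h(\varepsilon),v'G\}$ [van der Vaart (1998), Chapters 6 and 19]. It follows that $X^2(h)$ has a chi-squared limit with noncentrality
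$$
E\{(v'\Pi_hG)^2\}\sum_s f_s(\theta_s-\bar\theta)^2,
$$
where $\Pi_hG$ is the least-squares linear predictor of $G$ from $h(\varepsilon)$.

We call the ratio of this noncentrality to that of MANOVA the *efficiency* in the direction $\delta$. Its average over shifts of equal Mahalanobis length, that is, over uniformly distributed unit vectors $v$, is $E|\Pi_hG|^2/d$.

Let $Z=\operatorname{sign}(\varepsilon)$. For any function $W$ of $G$, define its *total information* by
$$
T(W)=E|E(G\mid W)|^2 .
$$
Recall that $E(GZ')=\sqrt{2/\pi}\,R^{1/2}$ and $E(ZZ')=(2/\pi)\arcsin R$, with the arcsine taken entrywise. Writing $\Pi$ for linear prediction from $Z$, the average efficiencies of the patterns and of the marginal signs are
$$
e_{\rm pat}=\frac{T(Z)}d,\qquad
e_{\rm mar}=\frac{E|\Pi G|^2}d=\frac{\operatorname{tr}\{R(\arcsin R)^{-1}\}}d. \tag{2.1}
$$
Clearly $e_{\rm mar}\le e_{\rm pat}$.

Two elementary facts will be used below. First, neither efficiency changes if $G$ is rotated or enlarged by independent coordinates. We may therefore use any representation $\varepsilon=AG$ with $G$ standard normal, and this also defines $T(Z)$ and $E|\Pi G|^2$ for singular $R$.

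Second, suppose that $W_n$ and $W$ take values in one finite set and $P(W_n\ne W)\to0$. Then
$$
E|E(F\mid W_n)|^2\to E|E(F\mid W)|^2 \tag{2.2}
$$
for every square-integrable $F$. Indeed, the left side is a finite sum of terms $|E(F;W_n=w)|^2/P(W_n=w)$. A term whose denominator tends to zero is at most $E(|F|^2;W_n=w)\to0$.

To illustrate, take for $R$ the correlations $0.91$, $-0.22$ and $-0.12$ that Loh and Zheng (2013) report among the slump, flow and strength of concrete. The trivariate orthant formulas show that the efficiency of the patterns ranges from $0.20$ to $0.72$, according to the direction. Both $e_{\rm pat}$ and $e_{\rm mar}$ equal $0.511$ to three decimals. With three rows, the full table thus uses 14 degrees of freedom instead of 6 and gains almost nothing.

## 3. Patterns versus marginal signs

The example might suggest that the patterns never gain more than a constant factor. This is false, but the gain obeys a general law. Define
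$$
\tau=d^{-1}\operatorname{tr}R^{1/2},
$$
the average standard deviation of the principal components. It satisfies $d^{-1/2}\le\tau\le1$, with $\tau=1$ only if $R=I$. Throughout, $c$ and $C$ denote positive absolute constants whose values may vary.

**Theorem 1.**

(a) *For every $d$ and $R$,*
$$
(2/\pi)\tau^2\le e_{\rm mar}\le e_{\rm pat}\le\tau^{2/3}. \tag{3.1}
$$
*Consequently $e_{\rm pat}\le(\pi e_{\rm mar}/2)^{1/3}$.*

(b) *There is a sequence of nonsingular correlation matrices along which $e_{\rm mar}\to0$ and $e_{\rm pat}\ge c\,e_{\rm mar}^{1/3}$.*

(c) *For every $d\ge2$, with the supremum over nonsingular $d\times d$ correlation matrices,*
$$
c\,\frac{d^{2/3}}{\log d}\le\sup_R\frac{e_{\rm pat}}{e_{\rm mar}}\le\frac\pi2\,d^{2/3}.
$$

Neither exponent in (3.1) can be improved. The lower bound is attained in the limiting case where each of $d/k$ independent responses is repeated $k$ times, for then $\tau^2=1/k$ and $e_{\rm pat}=2/(\pi k)$. The upper bound is attained up to a constant by the matrices in (b), because $e_{\rm mar}\ge(2/\pi)\tau^2$.

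The upper bound in (c) follows from (3.1) and $\tau^2\ge1/d$. Part (b) and the lower bound in (c) are proved in Section 6, and part (a) in Section 7.5.

## 4. Cost of correlation

The upper bound in (3.1) is informative when the correlations are strong. For moderate correlations, it is not even obvious that they are harmful. If $d=2$ and the correlation is $1/2$, a common shift in both responses is detected with efficiency $9/(4\pi)$, which exceeds $2/\pi$. The next result shows that such gains are always outweighed in other directions, and by how much.

**Theorem 2.** *For every $d$ and $R$,*
$$
\frac{1-\tau}{2000}\le\frac2\pi-e_{\rm pat}\le\frac2\pi-e_{\rm mar}\le\frac4\pi(1-\tau).
$$

The quantity $2d(1-\tau)$ is the squared quadratic Wasserstein distance between $N(0,R)$ and $N(0,I)$ [Olkin and Pukelsheim (1982)]. Thus the total information lost through correlation is comparable to that squared distance, with constants free of $d$. In particular, the patterns always suffer at least a fixed fraction of the loss of the marginal signs.

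Suppose now that a nonsingular linear transformation is applied before the signs are taken. If it makes the errors uncorrelated, the efficiency is $2/\pi$ in every direction. By Theorem 2, every other transformation has a smaller average efficiency, and hence a smaller minimum efficiency, even if the whole table is used. Goyal, Zhuang and Vetterli (2000) give a related optimality property of principal components among orthogonal transformations.

## 5. Longitudinal data

In longitudinal models, much of the correlation is usually due to a few random effects. Write
$$
\varepsilon=A_1b+A_2g,
$$
where $G=(b,g)$ is standard normal and $b$ has dimension $r$. Let $\psi_k$ be the variance of the $k$th coordinate of $A_2g$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. A standard normal variable $\xi$ dichotomized at $t$ has total information
$$
\eta(t)=\frac{\phi(t)^2}{\Phi(t)\{1-\Phi(t)\}}.
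$$
Define $\bar\eta(\psi)=E\,\eta\bigl(\xi\sqrt{(1-\psi)/\psi}\bigr)$, with $\bar\eta(0)=0$. Finally, let
$$
T^*=E|E(g\mid Z,b)|^2
$$
be the information that the signs would give about $g$ if the random effects were known.

**Theorem 3.** *We have $T^*\le T(Z)\le T^*+r$. Further,*
$$
T^*\le\sum_k\bar\eta(\psi_k)\le\frac34\sum_k\sqrt{\psi_k}, \tag{5.1}
$$
*and the first inequality in (5.1) is an equality if $A_2A_2'$ is diagonal.*

For a linear mixed effect model with independent within-subject errors, the sum over $2^d$ orthants is therefore determined to within $r$ by $d$ one-dimensional integrals. Under compound symmetry with correlation $\rho\ge0$, for example,
$$
\bar\eta(1-\rho)\le e_{\rm pat}\le\bar\eta(1-\rho)+1/d .
$$

As another example, the random intercept and slope model simulated by Loh and Zheng (2013) has $r=2$ and $\psi_k=(5/4+k^2/16)^{-1}$. If it is observed at times $k=1,\ldots,d$, then $T(Z)\le5+3\log d$. The order is exact, because restricting the expectation in $\bar\eta$ to $|\xi|\le\sqrt\psi$ gives $\bar\eta(\psi)\ge c\sqrt\psi$.

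## 6. Multiple series

We now construct a model in which the patterns are far more informative than the marginal signs. It has $K$ series, each observed at $m$ times. The series share a random sinusoid, and each has a small effect of its own, which can be read from the times at which the series crosses zero. A linear statistic cannot separate this effect from the nonlinear contributions of the shared effects.

Fix integers $K\ge2$, $m\ge1$ and $\ell\ge3$, and let $n=\lceil4(2K)^{2/\ell}\log K\rceil$. There are unit vectors $u_1,\ldots,u_K\in\mathbb R^n$ such that
$$
|u_i'u_j|\le(2K)^{-1/\ell},\qquad i\ne j. \tag{6.1}
$$
Indeed, for normalized vectors of random signs, Hoeffding's inequality bounds the failure probability of each pair by $2K^{-2}$.

Let $w_1,\ldots,w_m$ be equally spaced on the unit circle, and define
$$
\varepsilon_{it}=\alpha\{u_i'x+\ell^{-1/2}(w_t'y+g_i/m)\},\qquad i\le K,\ t\le m. \tag{6.2}
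$$
Here $x\in\mathbb R^n$, $y\in\mathbb R^2$ and $g\in\mathbb R^K$ are independent standard normal vectors. The constant $\alpha$ makes the variances equal to one, so that $1\le\alpha^{-2}\le1+2/\ell$.

### 6.1. Information in the patterns

Take $b=(x,y)$ as the random effects. For each $i$, the event
$$
|u_i'x|\le\ell^{-1/2},\qquad 1\le|y|\le2
$$
has probability at least $c\ell^{-1/2}$. On this event there is a unit vector $w$ with $\ell^{1/2}u_i'x+w'y=0$, and a time $t$ with $|w_t-w|\le\pi/m$. For this $t$, which depends only on $b$,
$$
Z_{it}=\operatorname{sign}\{g_i+m(w_t-w)'y\}.
$$
Thus $Z_{it}$ dichotomizes $g_i$ at a point of $[-2\pi,2\pi]$, where $\eta$ is bounded away from zero. Hence $E\{E(g_i\mid Z,b)^2\}\ge c\ell^{-1/2}$. Theorem 3 now gives
$$
T(Z)\ge T^*\ge cK\ell^{-1/2}. \tag{6.3}
$$

### 6.2. Information in the marginal signs

Let $U=(u_i'u_j)$ and let $J$ be the $m\times m$ matrix of ones. Write $\circ$ for entrywise products and powers, and $\succeq$ for the positive semidefinite order. By (6.2), $R\succeq\alpha^2U\otimes J\succeq0$. The Schur product theorem then gives
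$$
R^{\circ s}\succeq\alpha^{2s}\,U^{\circ s}\otimes J .
$$
For $\ell\le s\le2\ell$ we have $\alpha^{2s}\ge e^{-4}$, and (6.1) implies $U^{\circ s}\succeq I/2$ by diagonal dominance. The Taylor coefficients of the arcsine are nonnegative, and the one of odd order $s$ is at least $cs^{-3/2}$. Keeping only the odd orders between $\ell$ and $2\ell$ yields
$$
\arcsin R\succeq c\ell^{-1/2}\,I\otimes J .
$$

Consider a linear statistic $F=\sum a_{it}Z_{it}$, and put $a_{i+}=\sum_ta_{it}$. For each $i$,
$$
\operatorname{var}F\ge c\ell^{-1/2}a_{i+}^2,\qquad
\operatorname{cov}(g_i,F)^2=\frac{2\alpha^2a_{i+}^2}{\pi\ell m^2}.
$$
Therefore $E(\Pi g_i)^2\le C\ell^{-1/2}m^{-2}$. Each coordinate of $x$ and $y$ contributes at most one, so
$$
E|\Pi G|^2\le n+2+CK\ell^{-1/2}m^{-2}. \tag{6.4}
$$

### 6.3. Choice of the parameters

The matrix $R$ may be singular, but no two of the linear forms in (6.2) are proportional. Crossing one of their zero hyperplanes at a generic point changes exactly one sign. Hence the signs are linearly independent and $\arcsin R$ is nonsingular. By (2.1) and (2.2), the efficiencies for $(1-\epsilon)R+\epsilon I$ converge to those for $R$ as $\epsilon\to0$. It is therefore enough to work with (6.2).

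First take $\ell=3$ and, given $m$, take $K$ so large that $n+2\le K/m^2$. Dividing (6.3) and (6.4) by $d=Km$ gives
$$
e_{\rm pat}\ge c/m,\qquad e_{\rm mar}\le C/m^3 .
$$
Letting $m\to\infty$ proves Theorem 1(b).

Next, given a large $d$, take
$$
\ell=\lceil\log_2(2d)\rceil,\qquad m=\lfloor d^{1/3}\ell^{-1/2}\rfloor,\qquad K=\lceil d/m\rceil .
$$
Delete observations from the last series to leave exactly $d$ responses. This preserves (6.4), and it preserves (6.3) with $K-1$ in place of $K$. Since $n\le C\ell$ and $K$ is of order $d^{2/3}\ell^{1/2}$, we obtain
$$
T(Z)\ge cd^{2/3},\qquad E|\Pi G|^2\le C\log d .
$$
This proves the lower bound in Theorem 1(c) for large $d$. The remaining values of $d$ are covered by $e_{\rm pat}\ge e_{\rm mar}$, after reducing $c$.

## 7. Proofs of the bounds

The remaining proofs rest on one inequality. Let $G$ be standard normal in any finite dimension. Say that a function of $G$ has *convex cells* if it takes finitely many values and each of its level sets is convex. Sign vectors have this property.

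**Theorem 4.** *Let $W$ have convex cells, let $a$ be a unit vector, and let $Q$ group $\xi=a'G$ into finitely many intervals. Then*
$$
T(W,Q)\le T(W)+T(Q). \tag{7.1}
$$
*If $Q=\operatorname{sign}(\xi)$ and $V=E\{E(Q\mid W)^2\}$, then*
$$
T(W,Q)\le T(W)+\frac2\pi-\frac V{134}. \tag{7.2}
$$

We use the following consequence of the theorem of Prékopa (1973). If $\gamma$ is a standard normal measure and $D$ is convex, then $\gamma(D+y)$ is a log-concave function of $y$.

### 7.1. Posterior means at an end point

Let $q_w$ be finitely many positive log-concave functions on the line with $\sum_wq_w(t)=1$. Regard them as the likelihoods of an observation $w$. Let $\nu$ be a continuous prior distribution on $[0,\infty)$ with finite mean $\mu$, and let $\hat\mu_w$ be the posterior mean. We compare $\mu$ with the expected posterior mean when the true parameter is zero. Comparisons of a similar kind, under other assumptions, appear in Hart and Rinott (2020).

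Fix $w$ and a point $x$ with $p=\nu(x,\infty)\in(0,1)$. Let $z$ be the ratio of the $\nu$-average of $q_w$ over $(x,\infty)$ to its average over $[0,x]$. The posterior probability of $(x,\infty)$ is $pz/(1-p+pz)$. This is concave in $z$, so it is at most its tangent $p+p(1-p)(z-1)$ at $z=1$. Applying Jensen's inequality to the reciprocal of the average over $[0,x]$ gives
$$
\nu\{(x,\infty)\mid w\}-p\le\iint_{s\le x<t}\Bigl\{\frac{q_w(t)}{q_w(s)}-1\Bigr\}\,d\nu(s)\,d\nu(t). \tag{7.3}
$$
Both sides vanish if $p$ is 0 or 1.

For $0\le s<t$, log-concavity gives $q_w(t)/q_w(s)\le\{q_w(t)/q_w(0)\}^{1-s/t}$. Define
$$
\Gamma_t(\lambda)=1-\sum_wq_w(0)^{1-\lambda}q_w(t)^\lambda,\qquad0\le\lambda\le1 .
$$
This function is concave, and it is nonnegative by Hölder's inequality. Multiply (7.3) by $q_w(0)$, sum over $w$ and integrate over $x>0$. The result is
$$
\mu-\sum_wq_w(0)\hat\mu_w\ \ge\ \iint_{s<t}(t-s)\,\Gamma_t(1-s/t)\,d\nu(s)\,d\nu(t)\ \ge\ 0. \tag{7.4}
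$$

### 7.2. Adding one response

Append to $G$ an independent coordinate, with basis vector $e_0$, and tilt $a$ slightly so that $a'e_0\ne0$. By (2.2), it suffices to prove Theorem 4 for the tilted unit vector. Discard the cells of $W$ that have probability zero. The cells are invariant under translation along $e_0$.

Write $G=\xi a+G^\perp$ and put $\beta=e_0/(a'e_0)-a$, which lies in $a^\perp$. Let $D_w$ be the intersection of the cell $\{W=w\}$ with $a^\perp$. Then $W=w$ if and only if $G^\perp\in D_w+\xi\beta$. With $\gamma$ the standard normal measure on $a^\perp$, the functions
$$
q_w(t)=P(W=w\mid\xi=t)=\gamma(D_w+t\beta)
$$
are positive, smooth and log-concave, and they sum to one.

Fix $w$ and let $L(y)=-\log\gamma(D_w+y)$. Differentiation shows that $\nabla L(y)$ is the mean of $\gamma$ conditioned on $D_w+y$, and that $I-\nabla^2L(y)$ is its covariance matrix. Since $L$ is convex, $0\preceq\nabla^2L\preceq I$.

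Given $W=w$, the density of $\xi$ is $f=e^{-\Lambda}$, where $\Lambda(t)=t^2/2+L(t\beta)+\text{constant}$. Also,
$$
\zeta(t):=E(G\mid\xi=t,W=w)=ta+\nabla L(t\beta).
$$
Using dots for derivatives in $t$, we have
$$
|\dot\zeta|^2=1+|(\nabla^2L)\beta|^2\le1+\beta'(\nabla^2L)\beta=\ddot\Lambda .
$$
The Cauchy–Schwarz inequality now yields a form of the co-coercivity inequality of Baillon and Haddad (1977):
$$
|\zeta(t)-\zeta(s)|^2\le(t-s)\{\dot\Lambda(t)-\dot\Lambda(s)\},\qquad s<t. \tag{7.5}
$$

Let the $j$th interval of $Q$ have end points $t_{j-1}<t_j$, and let $p_j$ be its probability under $f$. Let $\zeta_j$, $\mu_{jw}$ and $\omega_j$ be the means of $\zeta(\xi)$, $\xi$ and $\dot\Lambda(\xi)$ on this interval under $f$. For $i<j$, take square roots in (7.5) and average over independent $s$ and $t$ from the $i$th and $j$th intervals. Another application of Cauchy–Schwarz gives
$$
|\zeta_j-\zeta_i|^2\le(\mu_{jw}-\mu_{iw})(\omega_j-\omega_i).
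$$
Because $p_j\omega_j=f(t_{j-1})-f(t_j)$ and $f(\pm\infty)=0$, we have $\sum p_j\omega_j=0$. Hence
$$
\sum_{i<j}p_ip_j|\zeta_j-\zeta_i|^2\le\sum_jp_j\mu_{jw}\omega_j=\sum_jf(t_j)(\mu_{j+1,w}-\mu_{jw}),
$$
where the last sum is over the finite cut points.

The left side is the total variance of $E(G\mid W,Q)$ given $W=w$. Average over $w$, using $P(W=w)f(t)=\phi(t)q_w(t)$, to get
$$
T(W,Q)-T(W)\le\sum_j\phi(t_j)\sum_wq_w(t_j)(\mu_{j+1,w}-\mu_{jw}). \tag{7.6}
$$

Let $\mu_j$ be the mean of a standard normal variable on the $j$th interval. Apply (7.4) with the origin moved to $t_j$ and with $\nu$ the normal distribution restricted to the interval on its right. Then apply it, after reflection, to the interval on its left. This gives
$$
\sum_wq_w(t_j)\mu_{j+1,w}\le\mu_{j+1},\qquad\sum_wq_w(t_j)\mu_{jw}\ge\mu_j .
$$
Therefore the right side of (7.6) is at most
$$
\sum_j\phi(t_j)(\mu_{j+1}-\mu_j)=\sum_j\mu_j\{\phi(t_{j-1})-\phi(t_j)\}=E\{E(\xi\mid Q)^2\}=T(Q),
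$$
which proves (7.1).

### 7.3. The remainder for a sign

Now let $Q=\operatorname{sign}(\xi)$, so that $\nu$ is half-normal. For probability vectors $p$ and $q$, write $H(p,q)=1-\sum_w\sqrt{p_wq_w}$, and put
$$
H^*(t)=\sup_{0\le u\le t}H\{q(0),q(u)\}.
$$
Log-concavity gives $H\{q(0),q(u)\}\le\Gamma_t\{u/(2t)\}$ for $0\le u\le t$. Since $\Gamma_t$ is concave and nonnegative,
$$
\Gamma_t(1-x)\ge\min(x,1-x)\max\Gamma_t\ge\min(x,1-x)H^*(t).
$$
The double integral in (7.4) is thus at least $\int\kappa H^*\,d\nu$, where
$$
\kappa(t)=\int_0^t(1-s/t)\min(s,t-s)\,d\nu(s).
$$
Both $\kappa$ and $H^*$ are nondecreasing, so $\int\kappa H^*d\nu\ge\int\kappa\,d\nu\int H^*d\nu$.

The substitution $s=xt$ gives
$$
\int\kappa\,d\nu=\sqrt{\frac2\pi}\int_0^1\frac{(1-x)\min(x,1-x)}{(1+x^2)^{3/2}}\,dx .
$$
The numerator has integral $1/8$ and, once normalized, second moment $5/24$. By Jensen's inequality in $x^2$, the last integral is at least $(24/29)^{3/2}/8>0.094$.

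Let $q^+$ and $q^-$ be the distributions of $W$ given $Q=1$ and $Q=-1$. Concavity of the square root gives $\int H^*d\nu\ge H\{q(0),q^+\}$. The same argument applies on the negative half-line. Since $\phi(0)\sqrt{2/\pi}=1/\pi$, (7.6) becomes
$$
T(W,Q)-T(W)\le\frac2\pi-\frac{0.094}\pi\bigl[H\{q(0),q^+\}+H\{q(0),q^-\}\bigr].
$$
Finally,
$$
V=\frac12\sum_w\frac{(q_w^+-q_w^-)^2}{q_w^++q_w^-}
\le\sum_w\Bigl(\sqrt{q_w^+}-\sqrt{q_w^-}\Bigr)^2
\le4\bigl[H\{q(0),q^+\}+H\{q(0),q^-\}\bigr].
$$
As $4\pi/0.094<134$, (7.2) follows. This completes the proof of Theorem 4.

### 7.4. Random effects

We have $T(Z)\le T(Z,b)=r+T^*$ by Jensen's inequality. For the other direction, append to $Z$ an interval grouping of each coordinate of $b$, one at a time. The cells remain convex, and by (7.1) each grouping adds at most one to the total information. Refine the groupings so that they generate $b$. Martingale convergence gives $T(Z,b)\le T(Z)+r$, that is, $T^*\le T(Z)$.

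Given $b$, the sign $Z_k$ is constant if $\psi_k=0$. Otherwise it dichotomizes a standardized linear function of $g$ at a point $t_k$, whose unconditional distribution is $N\{0,(1-\psi_k)/\psi_k\}$. Repeated use of (7.1) bounds the conditional total information by $\sum\eta(t_k)$. If the rows of $A_2$ are orthogonal, these linear functions are independent and equality holds. Taking expectations gives the first part of (5.1).

For the second part, we use the inequality $4\Phi(t)\{1-\Phi(t)\}\ge e^{-2t^2/\pi}$ of Pólya (1949). With $\chi=2-4/\pi<1$, it gives $\eta(t)\le(2/\pi)e^{-\chi t^2/2}$. Hence
$$
\bar\eta(\psi)\le\frac2\pi\Bigl\{\frac\psi{\psi+\chi(1-\psi)}\Bigr\}^{1/2}\le\frac2{\pi\sqrt\chi}\sqrt\psi\le\frac34\sqrt\psi .
$$
This proves Theorem 3.

### 7.5. The cube-root law

With $G=R^{-1/2}\varepsilon$, the Cauchy–Schwarz inequality gives
$$
\sqrt{2/\pi}\,d\tau=E(G'Z)=E\{(\Pi G)'Z\}\le(d\,e_{\rm mar})^{1/2}d^{1/2}.
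$$
This is the lower bound in (3.1).

For the upper bound, fix $u>0$ and treat as random effects the principal components whose standard deviations exceed $u$. Write $\tau=\tau_1+\tau_2$, where $\tau_1$ is their contribution. Then $r\le d\tau_1/u$. The sum of the remaining eigenvalues is $\sum\psi_k\le du\tau_2$. By Theorem 3 and the Cauchy–Schwarz and arithmetic–geometric mean inequalities,
$$
e_{\rm pat}\le\frac{\tau_1}u+\frac34\sqrt{u\tau_2}\le\frac\tau u+\frac{9u^2}{64}.
$$
The choice $u=(3/2)\tau^{1/3}$ gives $e_{\rm pat}\le(2/3+81/256)\tau^{2/3}\le\tau^{2/3}$. This proves Theorem 1(a).

### 7.6. The cost of correlation

The last inequality in Theorem 2 follows from (3.1), because $1-\tau^2\le2(1-\tau)$. For the first, let $V_k=E\{E(Z_k\mid Z_1,\ldots,Z_{k-1})^2\}$. Adding the signs one at a time in (7.2) gives
$$
2d/\pi-T(Z)\ge\frac1{134}\sum_kV_k. \tag{7.7}
$$

Let $S=E(ZZ')$ and let $P$ be its lower triangular Cholesky factor. Then $P_{kk}^2\le1$ is the residual variance in the linear regression of $Z_k$ on its predecessors. Hence $V_k\ge1-P_{kk}^2\ge1-P_{kk}$. Since $P$ is $S^{1/2}$ times an orthogonal matrix, $\operatorname{tr}P\le\operatorname{tr}S^{1/2}$.

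Let $\|\cdot\|$ denote the Frobenius norm and put $\Delta_S=\|S^{1/2}-I\|^2$. We have shown that
$$
\sum_kV_k\ge d-\operatorname{tr}S^{1/2}=\Delta_S/2. \tag{7.8}
$$

It remains to compare $\Delta_S$ with $\Delta_R=\|R^{1/2}-I\|^2=2d(1-\tau)$. We invert the arcsine by its power series, a device due to Krivine (1979). Put $D=S^{1/2}-I$. Since $R=\sin(\pi S/2)$ entrywise,
$$
R-I=B\circ(2D+D^2),\qquad
B=\sum_{i\ge0}\frac{(-1)^i(\pi/2)^{2i+1}}{(2i+1)!}\,S^{\circ2i},
$$
where $S^{\circ0}$ is the matrix of ones. The entries of $B$ are at most $\pi/2$ in absolute value. Each matrix $S^{\circ2i}\circ D^2$ is positive semidefinite with trace $\Delta_S$.

The matrix $F=(R^{1/2}-I)(R^{1/2}+I)^{-1}$ has eigenvalues in $[-1,1]$ and satisfies $\|F\|^2\le\Delta_R$. Therefore
$$
\Delta_R=\operatorname{tr}\{F(R-I)\}\le\pi\sqrt{\Delta_R\Delta_S}+\sinh(\pi/2)\,\Delta_S .
$$
Solving this quadratic inequality gives $\Delta_R\le14.1\,\Delta_S$. Together with (7.7) and (7.8), it yields
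$$
\frac2\pi-e_{\rm pat}\ge\frac{1-\tau}{134\times14.1}\ge\frac{1-\tau}{2000},
$$
and Theorem 2 is proved.

## 8. Concluding remarks

Tabulating sign patterns lets a regression tree handle correlated responses without estimating their covariance matrix. We have shown that the correlations still have a cost, comparable to $1-\tau$. The patterns can be much more informative than the marginal signs, but only when both are inefficient: Theorem 1(a) implies that $e_{\rm pat}/e_{\rm mar}\le\pi/(2e_{\rm pat}^2)$.

Our efficiencies compare noncentralities and do not charge for degrees of freedom. For the full table these grow exponentially in $d$, while the average gain is at most of order $d^{2/3}$. If $R$ is known, the choice $h=E(G\mid Z)$ keeps the whole noncentrality with only $(M-1)d$ degrees of freedom. Taking signs of decorrelated residuals is simpler and, on average, better still. The full table does have another use, because it also responds to changes in the correlations.

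The results have some limitations. They concern normal errors and small shifts in the mean at a single node. They do not cover the rule of Loh and Zheng (2013) for irregular observation times, whose majority votes need not have convex cells. We have not tried to optimize the constant $1/2000$, and we do not know whether the logarithm in Theorem 1(c) is necessary. Nor do we know whether (7.1) holds for two arbitrary convex partitions.
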